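# The communication cost of non-convexity: nearly tight bounds for robust regression of distributed data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed regression, agents that hold different parts of a data set minimize the total loss of a linear model with $d$ parameters. Iterative methods are used so that the data need not be collected. We ask for which losses this saving is possible. We consider all even losses $q$ that vanish and are Hölder continuous at zero, with $q(y)$ non-decreasing and $q(y)/y^2$ non-increasing for $y>0$. For every non-convex loss in this class, reaching the global minimum to relative error $\varepsilon$ requires $\tilde\Omega(d^2/\varepsilon^2)$ bits of communication, on data sets whose entire size is $\tilde O(d^2/\varepsilon^2)$ bits. This holds even when each agent has complete samples, all messages are broadcast, and interaction and computation are unlimited. The bound requires large $d$, at least polylogarithmically many agents, and $\exp(-d^{1/7})\le\varepsilon\le(\log d)^{-2}$. For finite-precision data and a bounded parameter set, we give a one-round algorithm in which each agent sends $\tilde O(d^2/\varepsilon^2)$ bits. For complete samples, a convex loss and a bounded convex parameter set, $\tilde O(d^2)$ bits per agent are known to suffice. In that setting, convexity is therefore exactly the property that removes the polynomial dependence on the accuracy.

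**Keywords:** distributed optimization; distributed regression; non-convex optimization; communication complexity

**AMS Subject Classification:** 90C26; 68Q11; 62J05

## 1. Introduction

This paper concerns the amount of communication that a group of agents needs in order to fit a regression model to data that none of them holds in full. Sundhar Ram, Nedić and Veeravalli [17] formulated this task for a general loss function and for data that are distributed horizontally, vertically, or in both ways. Their starting point is that collecting the data is too expensive. They proved convergence of an iterative method when the objective is smooth and convex, and listed finite-time bounds and non-convex objectives among the remaining questions.

Many losses of robust statistics are not convex, including the Tukey, Cauchy and Welsch losses and $|y|^p$ with $p<1$. They can make the problem computationally hard, but computational hardness does not imply that much must be communicated. An agent with unlimited computing power can minimize its own objective globally, or compute any summary of it. We ask whether such agents can avoid collecting the data.

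Prior work answers this question for convex losses and agents that hold complete samples. With $d$ parameters, the method of Tsitsiklis and Luo [18] uses $\tilde O(d^2)$ bits per agent, and the accuracy $\varepsilon$ enters only through logarithms. See [10,19] for later developments. For non-convex losses, the closest result is due to Li, Lin and Woodruff [14]. In the more general model where $m$ agents hold additive shares of the data, they prove a lower bound of $\Omega(md^2+md/\varepsilon^2)$ bits for $|y|^p$ with $p\le1$. They also record an upper bound of $\tilde O(md^2/\varepsilon^2)$ and leave the gap open.

We make two contributions, both for the class of losses in Assumption 3.1.

The main one is a lower bound of $\tilde\Omega(d^2/\varepsilon^2)$ bits for *every* non-convex loss in the class (Theorem 5.5). It holds for polylogarithmically many agents with complete samples, for large $d$ and $\exp(-d^{1/7})\le\varepsilon\le(\log d)^{-2}$. Up to logarithmic factors, the bound equals the size of the data set on which it is proved. The new step in the proof sets aside the few samples on which a message can have a noticeable effect, and shows that their contributions cancel like a random sum.

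The second is a one-round algorithm that matches the bound per agent, up to logarithmic factors, for every loss in the class and every division of the data (Theorem 5.7). It assumes finite-precision data and a bounded parameter set. Together with the convex case, these results give a dichotomy (Theorem 7.1).

Section 2 states the problem and the algorithm, Section 3 lists the assumptions, and Section 4 collects background results. The two bounds are proved in Section 5. Section 6 extends the lower bound to orthogonal regression and to data streams. Section 7 treats the three layouts of [17], and Section 8 lists what remains open.

## 2. Problem and algorithm

There are $N$ samples $(a_j,b_j)\in\mathbb R^d\times\mathbb R$ and $m$ agents. The problem is

$$
\text{minimize}\quad f(x)=\sum_{j=1}^N q(a_j^Tx-b_j),\qquad\text{subject to}\quad x\in X. \tag{1}
$$

The loss $q$ and the set $X$ are known to all agents. Let $f^*=\inf_Xf$. For $0<\varepsilon\le1$, a point $x\in X$ is an *$\varepsilon$-solution* if

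$$
f(x)\le(1+\varepsilon)f^*+\varepsilon .
$$

The additive term accommodates the case $f^*=0$. It only strengthens a lower bound.

A publicly known *layout* assigns each entry of the $N\times(d+1)$ data matrix to an agent. The layout is *horizontal* if agents hold whole samples. It is *vertical* if they hold whole predictor columns and the responses are known to all. Let $M^i$ contain the entries of agent $i$ and zeros elsewhere, with commonly known entries given to agent 1. The residual vector is then

$$
v(x)=\sum_{i=1}^mM^i\begin{bmatrix}x\\-1\end{bmatrix}.
$$

Thus (1) is a sum of functions of sums, as in [17, Section 6].

In a *protocol*, the agents share a random string and write bits on a board that all can read. The board and the random string determine who writes next and, at the end, the output. Local computation is free. The protocol must output an $\varepsilon$-solution with probability at least $2/3$ on every input. Its *cost* is the worst-case total number of bits written. Its *load* is the worst-case number written by a single agent. The board can simulate any fixed or time-varying network whose links do not depend on the data, so our lower bounds apply to such networks.

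We now describe the algorithm. Add zero samples so that $N=2^k$ with $k\ge1$. A *probe* consists of a uniformly random permutation $\pi$ of the samples and independent uniform signs $\xi_1,\dots,\xi_N$. For $v\in\mathbb R^N$, it defines

$$
\begin{aligned}
y_l&=\sum_{j\le N2^{-l}}\xi_jv_{\pi(j)},\qquad l=0,\dots,k,\\
Y(v)&=q(y_0)+\sum_{l=1}^k2^{l-1}\big[q(y_l)+q(y_{l-1}-y_l)-q(y_{l-1})\big].
\end{aligned} \tag{2}
$$

The agents draw $T_2$ groups of $T_1$ independent probes. Agent $i$ applies the linear forms $y_0,\dots,y_k$ of every probe to each column of $M^i$ in which it holds entries, and writes the results.

By linearity, $Y(v(x))$ can now be evaluated from the board for every $x$. Let $\hat f(x)$ be the median of the $T_2$ group averages. The output is a minimizer of $\hat f$ over a finite net of $X$. The parameters are chosen in Section 5.3.

## 3. Assumptions

The following conditions on the loss are in force throughout.

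**Assumption 3.1** *The function $q:\mathbb R\to[0,\infty)$ is even and not identically zero, and the following hold.*

(a) *$q$ is non-decreasing on $[0,\infty)$.*

(b) *$q(y)/y^2$ is non-increasing on $(0,\infty)$.*

(c) *There are $C,\alpha>0$ such that $q(y)\le C|y|^\alpha$ for $|y|\le1$.*

Convex examples are Huber's loss and $|y|^p$ for $1\le p\le2$. Non-convex examples are $|y|^p$ for $0<p<1$, $\log(1+y^2)$, $1-e^{-y^2}$, $\min\{y^2,1\}$ and Tukey's biweight.

A function $\phi$ on $(0,\infty)$ is subadditive when $\phi(y)/y$ is non-increasing. Applying this to $\sqrt{q(y)}$ and to $q(\sqrt y)$, and using (a) and (b), we obtain

$$
\sqrt{q(y+y')}\le\sqrt{q(y)}+\sqrt{q(y')},\qquad q(\|v\|)\le\sum_jq(v_j),\qquad q(\lambda y)\le(1+\lambda^2)q(y). \tag{3}
$$

Here $\|\cdot\|$ is the Euclidean norm. Together with (c), this gives

$$
|q(y)-q(y')|\le C(1+|y|)\,|y-y'|^{\alpha/2}\quad\text{for }|y-y'|\le1. \tag{4}
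$$

Constants $c$, $C$ and those in $O(\cdot)$ may depend on $q$ only. Logarithms are natural.

The upper bounds use the next assumption.

**Assumption 3.2** *The data have precision $L$, meaning that all entries are multiples of $2^{-L}$ in $[-2^L,2^L]$. The set $X$ is non-empty, closed and contained in the ball of radius $2^L$ about the origin.*

The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $L+\log(mNd/\varepsilon)$. The lower bounds use the following range of parameters.

**Assumption 3.3** *The dimension $d$ exceeds a constant depending on $q$, and $\exp(-d^{1/7})\le\varepsilon\le(\log d)^{-2}$.*

## 4. Preliminaries

Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb R^d$. Let $Q$ be the standard Gaussian measure on $\mathbb R^d$, and let $Z$ be a standard normal variable. For every unit vector $x$, we have [1, Lemma 2.2]

$$
\mu\{\theta:|x^T\theta|\ge1/2\}\le2e^{-d/8}. \tag{5}
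$$

We use the following result of Bobkov and Chistyakov [2].

**Theorem 4.1** *If $k$ independent random vectors in $\mathbb R^d$ have densities bounded by $M$, then their sum has a density bounded by $M(e/k)^{d/2}$.*

**Lemma 4.2** *Let $d\ge1000$ and $k\le d$. Let $\theta_1,\dots,\theta_k$ be independent unit vectors whose densities with respect to $\mu$ are at most $e^d$. For every fixed choice of signs,*

$$
\Pr\Big\{\Big\|\sum_{i=1}^k\pm\theta_i\Big\|\le\frac{\sqrt k}{20}\Big\}\le e^{-d}.
$$

*Proof* Multiply each $\theta_i$ by an independent copy of the radius of a uniform point in the shell $1\le\|x\|\le1+1/d$. The volume of the shell is at least the volume $V$ of the unit ball, so the new vectors have Lebesgue densities at most $e^d/V$. The sum moves by at most $k/d\le\sqrt{k/d}$. By Theorem 4.1, the probability is at most

$$
e^d(e/k)^{d/2}\big(\sqrt k\,(1/20+d^{-1/2})\big)^d=\big(e^{3/2}(1/20+d^{-1/2})\big)^d\le e^{-d}.\qquad\blacksquare
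$$

### 4.1 Two properties of the loss

The first property below says that every loss other than least squares responds to some non-zero frequency. The second says that, for a non-convex loss, adding noise to a residual can lower its expected loss. The proof is in the appendix.

**Lemma 4.3**

(a) *If $q$ is not a multiple of $y^2$, there are $c,\omega_1>0$ with the following property. For every sufficiently large $\sigma$, some $\omega\ge\omega_1$ satisfies $|\mathsf E[q(\sigma Z)\cos(\omega\sigma Z)]|\ge c/\sigma$.*

(b) *If $q$ is not convex, there are a dyadic rational $y_0>0$ and a number $\rho_0>0$ such that $\mathsf E\,q(\rho_0Z-y_0)<q(y_0)$.*

## 5. Communication complexity

### 5.1 Finding a hidden direction

We first study a problem that does not involve the loss. For a unit vector $\theta$, put

$$
\psi_\theta(a)=\cos(Ka^T\theta)-e^{-K^2/2}.
$$

Under $Q$, this function has mean zero and variance at most one. Let $P_\theta$ have density $1+\beta\psi_\theta$ with respect to $Q$. Distributions with a periodic pattern in one hidden direction are familiar from [5,7].

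A direction $\theta$ is drawn from $\mu$. Each of $m$ agents then receives $n$ rows, all drawn independently from $P_\theta$. The agents want to find a vector correlated with $\theta$. In this subsection, $d\ge1000$ and $\Lambda$ is a number such that

$$
\begin{gathered}
\Lambda\ge\log\max\{d,n\},\qquad K^2\ge16000\Lambda,\qquad d\ge600\Lambda\max\{m,\Lambda\},\\
|\beta|\le\frac14,\qquad n\beta^2\le\frac d{400\Lambda},\qquad r:=\Big\lfloor\frac n{10^4m^2}\Big\rfloor\ge1.
\end{gathered} \tag{6}
$$

Fix an even integer $t\in[d/(20\Lambda),\,d/(10\Lambda)]$. Then

$$
t\ge30\max\{m,\Lambda\},\qquad n\beta^2\le t/20. \tag{7}
$$

For the rows $A=(a_1,\dots,a_n)$ of one agent and a set $J\subseteq\{1,\dots,n\}$, define

$$
R^J_\theta(A)=\prod_{j\in J}\big(1+\beta\psi_\theta(a_j)\big).
$$

We omit $J$ when it is the full set. Thus $R_\theta$ is the density of $P_\theta^n$ with respect to $Q^n$.

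The idea of the proof is as follows. Given a diffuse belief about $\theta$, a Gaussian row correlates noticeably with it only with probability $e^{-\Omega(d)}$. A message of order $dr$ bits can therefore arrange such correlations for only about $r$ rows. Bounding the factors of these rows one at a time gives $e^{O(|\beta|r)}$, and a lower bound of order $d^2/|\beta|$. We show instead that, for nearly all $\theta$, their product is $e^{O(|\beta|\sqrt{tr})}$, however the rows were selected. This gives the order $d^2/\beta^2$.

**Lemma 5.1** *Let $0\le w\le e^d$ and $\int w\,d\mu\le1$. Then*

$$
Q\Big\{a:\Big|\int w(\theta)\psi_\theta(a)\,d\mu(\theta)\Big|>2e^{-\Lambda}\Big\}\le e^{-4d/5}.
$$

*Proof* Let $F(a)=\int w(\theta)e^{\mathrm iKa^T\theta}d\mu(\theta)$. Expanding the even power and integrating over $a$ gives

$$
\mathsf E_Q|F|^t=\int\exp\Big(-\frac{K^2}2\Big\|\sum_{i\le t/2}\theta_i-\sum_{i>t/2}\theta_i\Big\|^2\Big)\prod_{i=1}^tw(\theta_i)\,d\mu(\theta_i).
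$$

The integrand is non-negative, so we may increase $w$ to a probability density bounded by $e^d$. Lemma 4.2 then gives

$$
\mathsf E_Q|F|^t\le e^{-K^2t/800}+e^{-d}\le2e^{-d}.
$$

By Markov's inequality, $Q\{|F|>e^{-\Lambda}\}\le2e^{\Lambda t-d}\le e^{-4d/5}$. Finally, $|\int w\psi_\theta(a)\,d\mu|\le|F(a)|+e^{-K^2/2}$. ∎

Call $A$ *regular* if, simultaneously for all $J\subseteq\{1,\dots,n\}$,

$$
\mu\Big\{\theta:R^J_\theta(A)>2\exp\big(2t\sqrt{|J|/n}\big)\Big\}\le e^{-t}. \tag{8}
$$

**Lemma 5.2** *Under $Q^n$, the array $A$ is regular with probability at least $1-3e^{-t}$.*

*Proof* Let $\hat\mu(u)=\int e^{\mathrm iu^T\theta}d\mu(\theta)$, and define

$$
\Xi(A)=\sum_{z\in\mathbb Z^n,\ \|z\|_1\le t}\Big|\hat\mu\Big(K\sum_jz_ja_j\Big)\Big|.
$$

By Lemma 4.2 with $k=2$,

$$
\mathsf E\Big|\hat\mu\Big(K\sum_jz_ja_j\Big)\Big|^2=\iint e^{-K^2\|z\|^2\|\theta-\theta'\|^2/2}\,d\mu(\theta)\,d\mu(\theta')\le e^{-40\Lambda\|z\|^2}+e^{-d}.
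$$

The sum defining $\Xi$ has at most $(2n+1)^t\le e^{d/5}$ terms. Taking square roots and summing, we get

$$
\mathsf E\,\Xi\le(1+3e^{-20\Lambda})^n+e^{d/5-d/2}\le3.
$$

It therefore suffices to show that $\Xi(A)\le e^t$ implies regularity.

Fix a non-empty $J$. Let $W_t(z)$ count the walks of length $t$ from $0$ to $z$ whose steps are $\pm e_j$ with $j\in J$. Splitting a walk at its midpoint and using the Cauchy–Schwarz inequality gives $W_t(z)\le W_t(0)$. If the $U_j$ are independent and uniform on $[0,2\pi]$, then

$$
2^{-t}W_t(0)=\mathsf E\Big(\sum_{j\in J}\cos U_j\Big)^t\le(t|J|)^{t/2},
$$

because the summands are symmetric and their even moments are at most those of $Z$. Writing each cosine as the mean of two exponentials, we obtain

$$
\int\Big(\sum_{j\in J}\cos(Ka_j^T\theta)\Big)^td\mu(\theta)=2^{-t}\sum_zW_t(z)\,\hat\mu\Big(K\sum_jz_ja_j\Big)\le(t|J|)^{t/2}e^t.
$$

Hence $|\sum_{j\in J}\cos(Ka_j^T\theta)|\le e^2\sqrt{t|J|}$ outside a set of $\mu$-measure at most $e^{-t}$. For such $\theta$, the inequalities $1+y\le e^y$ and $ne^{-K^2/2}\le1$ give

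$$
R^J_\theta(A)\le\exp\big(|\beta|(e^2\sqrt{t|J|}+1)\big)\le2\exp\big(2t\sqrt{|J|/n}\big),
$$

where the last step uses (7). ∎

Define the truncated ratio and its conditional mean on a set $S$ of arrays by

$$
\bar R_\theta(A)=R_\theta(A)\,\mathbf 1\{A\text{ is regular and }R_\theta(A)\le e^{t/10}\},\qquad h_S(\theta)=\mathsf E_{Q^n}[\bar R_\theta\mid S].
$$

The next lemma is the central estimate. It says that the event $A\in S$, unless it is extremely unlikely, favours very few directions.

**Lemma 5.3** *If $Q^n(S)\ge e^{-dr/4}$, then $\mu\{\theta:h_S(\theta)>e^{t/(10m)}\}<e^{-t/2}$.*

*Proof* Let $D$ be any fixed set with $\mu(D)\ge e^{-t/2}$. It suffices to show that the mean of $h_S$ over $D$ is at most $e^{t/(10m)}$.

Draw $A$ from $Q^n$, without conditioning on $S$, and examine its rows in order. Start from $w_0=\mathbf 1_D/(2\mu(D))$. Call row $j$ *heavy* if

$$
\Big|\int w_{j-1}(\theta)\psi_\theta(a_j)\,d\mu(\theta)\Big|>2e^{-\Lambda},
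$$

and *light* otherwise. Set

$$
w_j(\theta)=\begin{cases}w_{j-1}(\theta)&\text{if row }j\text{ is heavy},\\ \min\{w_{j-1}(\theta)(1+\beta\psi_\theta(a_j)),\,e^d\}&\text{if row }j\text{ is light}.\end{cases}
$$

Each step increases the integral by at most $2|\beta|e^{-\Lambda}\le1/(2n)$. Therefore $0\le w_j\le e^d$ and $\int w_j\,d\mu\le1$ for all $j$.

The function $w_{j-1}$ depends only on earlier rows. By Lemma 5.1, row $j$ is heavy with conditional probability at most $e^{-4d/5}$. The set $J$ of heavy rows thus satisfies

$$
Q^n\{|J|\ge r\}\le n^re^{-4dr/5}\le e^{-dr/2}. \tag{9}
$$

Now fix a regular $A$ with $|J|<r$. Let $I_j$ be the set of light rows among the first $j$. Since (8) holds for all sets, it holds for $I_1,\dots,I_n$ and $J$, even though they depend on $A$. Outside a set $E$ with $\mu(E)\le(n+1)e^{-t}$, we therefore have

$$
R_\theta^{I_j}\le2e^{2t}\quad\text{for all }j,\qquad R_\theta^J\le2e^{t/(50m)}.
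$$

For $\theta\in D\setminus E$, the first bound gives $R_\theta^{I_j}/(2\mu(D))\le e^{5t/2}\le e^d$. The cap in the recursion is thus never active at $\theta$, and $w_n(\theta)=R_\theta^{I_n}/(2\mu(D))$. Since $R_\theta=R_\theta^{I_n}R_\theta^J$, and $\bar R_\theta\le e^{t/10}$ on $E$, we obtain

$$
\frac1{\mu(D)}\int_D\bar R_\theta(A)\,d\mu\le4e^{t/(50m)}\int w_n\,d\mu+(n+1)e^{-t+t/10+t/2}\le4e^{t/(50m)}+1.
$$

The same bound is trivial for arrays that are not regular.

Finally, average over $A$ conditioned on $S$. By (9), arrays with $|J|\ge r$ contribute at most $e^{t/10}e^{-dr/4}\le1$. The mean of $h_S$ over $D$ is therefore at most $6e^{t/(50m)}$. This is at most $e^{t/(10m)}$ because $t\ge30m$. ∎

We now pass to interactive protocols. We stop the protocol when the board first favours the true direction too strongly. This follows the truncation method of the memory lower bounds in [8,9], and Lemma 5.1 plays the role of the extractor property used there.

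**Theorem 5.4** *Let (6) hold. A protocol that writes at most $dr/8$ bits outputs a unit vector $x$ with $|x^T\theta|\ge1/2$ with probability $o(1)$ as $d\to\infty$, uniformly in the other parameters.*

*Proof* By fixing the random string, we may assume that the protocol is a deterministic binary tree of depth $B\le dr/8$. The inputs $(A^1,\dots,A^m)$ that reach a node $u$ form a product set $S_u^1\times\dots\times S_u^m$. Write $Q(u)=\prod_iQ^n(S_u^i)$, and discard nodes with $Q(u)=0$.

Replace each density $R_\theta(A^i)$ by $\bar R_\theta(A^i)$. We have $\mathsf E_{Q^n}R_\theta^2\le e^{n\beta^2}\le e^{t/20}$. Together with Lemma 5.2, this shows that the probability mass removed is at most

$$
m\big(e^{-t/10}e^{t/20}+3e^{t/10}e^{-t}\big)\le4me^{-t/20}. \tag{10}
$$

Under the remaining measure, the mass of reaching $u$ with direction $\theta$ is

$$
Q(u)\prod_{i=1}^mh_{S_u^i}(\theta)\,d\mu(\theta). \tag{11}
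$$

Call $u$ *thin* if $Q(u)<e^{-dr/4}$. For a given $\theta$, stop at the first node that is thin or has $h_{S_u^i}(\theta)>e^{t/(10m)}$ for some $i$. The root has neither property. Passing from a node to a child changes only the factor of the agent who writes, and every factor is always at most $e^{t/10}$. The product in (11) is therefore at most $e^{t/5}$ at a stopping node.

There are three cases to account for.

*Stopping at a thin node.* The total mass is at most

$$
2^{B+1}e^{-dr/4}e^{t/5}\le2e^{-d/10}.
$$

*Stopping at a node that is not thin.* The set $S_u^i$ of the last writer has $Q^n$-measure at least $e^{-dr/4}$. By Lemma 5.3, the directions that stop at $u$ have measure at most $e^{-t/2}$. The values $Q(u)$ sum to at most one on each level, and $B\le dn\le e^{2\Lambda}$. The total mass is thus at most

$$
Be^{t/5-t/2}\le e^{-t/5}.
$$

*Succeeding without stopping.* At the final leaf, the product in (11) is at most $e^{t/10}$. By (5), the total mass is at most $2e^{t/10-d/8}$.

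These three bounds and (10) tend to zero, since $30\log d\le t\le d/10$ and $m\le t$. ∎

### 5.2 The lower bound for regression

We use two kinds of samples. The first kind carries the hidden direction. The second kind is public, and uses the non-convexity of the loss to keep the minimizer away from the origin.

**Theorem 5.5** *Let Assumptions 3.1 and 3.3 hold, let $q$ be non-convex, and put $\Lambda=\log(d/\varepsilon^2)$. There is a radius $\rho_2$, depending only on $q$, such that the following holds for every $X\subseteq\mathbb R^d$ containing the ball $\|x\|\le\rho_2$.*

*There is a horizontal layout with $m_0=O(\Lambda^5)$ agents and $N=O(\Lambda^2d/\varepsilon^2)$ samples of precision $L=O(\Lambda)$ on which every protocol for (1) has cost at least*

$$
\frac{c\,d^2}{\varepsilon^2\Lambda^{14}}.
$$

*This holds with the responses fixed in advance.*

*Proof*

*Step 1: the radial part of the objective.* Take $y_0,\rho_0$ from Lemma 4.3(b), and put

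$$
\Phi(\rho)=\mathsf E\,q(\rho Z-y_0),\qquad\Delta=q(y_0)-\Phi(\rho_0)>0,\qquad q_0(y)=\min\{q(y_0),\,q((|y|-y_0)_+)\}.
$$

The function $q_0$ is non-decreasing in $|y|$, satisfies $q_0(y)\le q(y-y_0)$, and equals $q(y_0)$ for $|y|\ge2y_0$. We can therefore choose $0<\rho_1<\rho_0<\rho_2$ such that

$$
\Phi(\rho)>q(y_0)-\frac\Delta2\quad\text{for }0\le\rho\le\rho_1,\qquad\mathsf E\,q_0(\rho_2Z)\ge q(y_0)-\frac\Delta2. \tag{12}
$$

For a large constant $C_1$, define

$$
s=C_1\sqrt\Lambda,\qquad W=\big\lceil2\,\mathsf E\,q(s\rho_0Z)/\Delta\big\rceil,\qquad G(\rho)=W\Phi(\rho)+\mathsf E\,q(s\rho Z).
$$

By (3), both $W$ and $G(\rho_0)$ are $O(\Lambda)$. The choice of $W$ gives

$$
W\big(q(y_0)-\Delta/2\big)\ge G(\rho_0). \tag{13}
$$

Let $\rho_*$ minimize $G$ on $[0,\rho_2]$, and write $G_*=G(\rho_*)$. Relations (12) and (13) imply $\rho_*>\rho_1$.

*Step 2: the instance.* Apply Lemma 4.3(a) with $\sigma=s\rho_*$, and set $K=\omega\sigma$. If $C_1$ is large, then $K^2\ge16000\Lambda$, and

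$$
\gamma:=\mathsf E\big[q(\sigma Z)(\cos KZ-e^{-K^2/2})\big]\quad\text{satisfies}\quad|\gamma|\ge\frac c{\sqrt\Lambda}.
$$

For large constants $C_2,C_3$, let

$$
m=m_0=\lceil C_2\Lambda^5\rceil,\qquad\beta=-\operatorname{sign}(\gamma)\,C_3\varepsilon\Lambda^{3/2},\qquad n=\Big\lfloor\frac d{400\Lambda\beta^2}\Big\rfloor,\qquad\delta=|\beta\gamma|.
$$

Assumption 3.3 gives $\Lambda^6=o(d)$ and $\beta=o(1)$. Also, $n$ is of order $e^\Lambda/\Lambda^4$. Hence (6) holds for large $d$.

Each agent turns each of its $n$ rows $a\sim P_\theta$ into the sample $(sa,0)$. The agents also draw $mn$ rows $a'\sim Q$ from the shared random string. Each of these gives $W$ copies of the sample $(a',y_0)$, and the copies are divided equally among the agents. All entries are rounded, and clipped if necessary, to precision $L=\lceil C_4\Lambda\rceil$. The number of samples is $(W+1)mn=O(\Lambda^2d/\varepsilon^2)$.

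Before rounding, the expectation of $f(x)/(mn)$ given $\theta$ is

$$
G(\|x\|)+\beta\Gamma(x),\qquad\text{where }\Gamma(x)=\mathsf E_Q[q(sa^Tx)\psi_\theta(a)].
$$

We have $\beta\Gamma(\rho_*\theta)=-\delta$.

Suppose instead that $\|x\|\le\rho_2$ and $|x^T\theta|\le\|x\|/2$. Under $Q$, the variable $a^T\theta$ is Gaussian with variance at least $3/4$ conditionally on $a^Tx$. Consequently,

$$
|\beta\Gamma(x)|\le2|\beta|e^{-3K^2/8}\,\mathsf E\,q(s\rho_2Z)\le\delta/10. \tag{14}
$$

*Step 3: uniform approximation.* We claim that, with probability $1-o(1)$, the rounded data satisfy

$$
\Big|\frac{f(x)}{mn}-G(\|x\|)-\beta\Gamma(x)\Big|\le\frac\delta{10},\qquad W\Big|\frac1{mn}\sum_{a'}q_0(a'^Tx)-\mathsf E\,q_0(\|x\|Z)\Big|\le\frac\delta{10} \tag{15}
$$

for all $\|x\|\le\rho_2$.

The density of $P_\theta$ with respect to $Q$ is at most 2. Hence, with probability $1-o(1)$, all coordinates of all rows $a$ and $a'$ are at most $\Lambda$ in absolute value. Choose $C_4$ large. On this event, (4) shows that rounding the data, or moving $x$ by $2^{-L}$ within the ball, changes each loss term by at most $e^{-\Lambda}$. The same bound holds for the change in their expectations when $x$ is moved. Since $(W+1)e^{-\Lambda}=o(\delta)$, it suffices to prove (15), with $\delta/20$ in place of $\delta/10$, for unrounded data on a net of $e^{O(d\Lambda)}$ points.

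For fixed $x$, (3) shows that $q(sa^Tx)$, $Wq(a'^Tx-y_0)$ and $Wq_0(a'^Tx)$ have sub-exponential norm $O(\Lambda)$. We also have $mn\ge d\Lambda$. Bernstein's inequality and a union bound show that, with probability $1-o(1)$, all deviations on the net are

$$
O\Big(\Lambda\sqrt{\frac{d\Lambda}{mn}}\Big)=O\Big(\frac{|\beta|\Lambda^2}{\sqrt m}\Big)=O\Big(\frac\delta{\sqrt{C_2}}\Big).
$$

The implied constants do not depend on $C_2$ or $C_3$. Taking $C_2$ large proves the claim.

*Step 4: a solution reveals the direction.* Since $\delta\ge cC_3\varepsilon\Lambda$, we can choose $C_3$ so that $\varepsilon(G_*+1)\le\delta/10$. Assume (15), and let $x$ be an $\varepsilon$-solution. Comparison with the feasible point $\rho_*\theta$ gives

$$
\frac{f(x)}{mn}\le G_*-\frac{4\delta}5. \tag{16}
$$

Suppose that $\|x\|>\rho_2$. Drop the samples of the first kind, bound the others below using $q_0$, and shrink $x$ to norm $\rho_2$. By (12), (13) and (15), we get $f(x)/(mn)\ge G(\rho_0)-\delta/10$. This contradicts (16).

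Suppose next that $\|x\|\le\rho_2$ and $|x^T\theta|\le\|x\|/2$. Then (14) and (15) give $f(x)/(mn)\ge G_*-\delta/5$, which again contradicts (16).

Thus $|x^T\theta|>\|x\|/2$, and normalizing the output solves the problem of Section 5.1 with probability at least $2/3-o(1)$. By Theorem 5.4, the cost exceeds

$$
\frac{dr}8\ge\frac{c\,dn}{m^2}\ge\frac{c'd^2}{\varepsilon^2\Lambda^{14}}.\qquad\blacksquare
$$

The whole data set in Theorem 5.5 has $O(\Lambda^3d^2/\varepsilon^2)$ bits. On this layout, writing all of it on the board is optimal up to a factor $O(\Lambda^{17})$.

### 5.3 Analysis of the algorithm

The estimator (2) starts from the loss of one signed sum of all residuals. It then corrects for the effect of repeatedly splitting that sum in half. Nested subsampling is a standard device in sketching [4,12], and the telescoping sum is of multilevel Monte Carlo type [11]. The point here is that (3) bounds the variance of every level, without any smoothness of $q$.

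**Lemma 5.6** *Let $F=\sum_jq(v_j)$. Then $\mathsf E\,Y(v)=F$ and $\mathsf E\,Y(v)^2\le9(k+1)^2F^2$.*

*Proof* Put $y_l'=y_{l-1}-y_l$. This variable has the same law as $y_l$, so the expectation of (2) telescopes to $2^k\mathsf E\,q(y_k)=F$.

The first inequality in (3) and the evenness of $q$ imply

$$
|q(y_l)+q(y_l')-q(y_l+y_l')|\le2\sqrt{q(y_l)q(y_l')}.
$$

Given $\pi$, the variables $y_l$ and $y_l'$ are independent signed sums over disjoint sets $I$ and $I'$ of size $N2^{-l}$. By (3),

$$
\mathsf E[q(y_l)\mid\pi]\le2q(\|v_I\|)\le2\sum_{j\in I}q(v_j),
$$

and likewise for $y_l'$. An ordered pair of distinct indices lies in $I\times I'$ with probability $(N2^{-l})^2/(N(N-1))\le2\cdot4^{-l}$. The $l$th term of the sum in (2) therefore has second moment at most

$$
4^{l-1}\cdot4\cdot4\cdot2\cdot4^{-l}F^2=8F^2.
$$

For $v\ne0$, we also have $\mathsf E\,q(y_0)^2\le F^2\,\mathsf E(1+y_0^2/\|v\|^2)^2\le6F^2$, where $y_0$ is the full signed sum in (2). The triangle inequality in $L^2$ completes the proof. ∎

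**Theorem 5.7** *Let Assumptions 3.1 and 3.2 hold. For every layout, the algorithm of Section 2, with suitable parameters, finds an $\varepsilon$-solution with probability at least $2/3$ in one round and with load $\tilde O(d^2/\varepsilon^2)$.*

*Proof* By (4), there is a net of $X$ that is independent of the data, has $\exp(O(d(L+\log(Nd/\varepsilon))))$ points, and contains a point with $f\le f^*+\varepsilon/2$.

Take $T_1=O(k^2/\varepsilon^2)$. By Lemma 5.6 and Chebyshev's inequality, a group average lies within $(1\pm\varepsilon/4)f(x)$ with probability at least $3/4$. With $T_2=\tilde O(d)$, Hoeffding's inequality shows that the median has this accuracy at all net points with probability at least $2/3$. The output then has value at most

$$
\frac{1+\varepsilon/4}{1-\varepsilon/4}\Big(f^*+\frac\varepsilon2\Big)\le(1+\varepsilon)f^*+\varepsilon.
$$

Each agent writes at most $T_1T_2(k+1)(d+1)$ numbers, each of which is represented exactly by $O(L+\log N)$ bits. ∎

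The messages are linear in the data. On a fixed connected network they can be added along a spanning tree, with the same bound on every link. The final search over the net takes exponential time, so the theorem concerns communication only.

## 6. Extensions

In this section, Assumptions 3.1 and 3.3 hold and $\Lambda=\log(d/\varepsilon^2)$.

### 6.1 Extension I: orthogonal regression

Let $X$ be the unit sphere and let all responses be zero. Problem (1) then asks for the hyperplane through the origin that best fits the points $a_j$. For $q(y)=y^2$ and a horizontal layout, the agents solve it with load $\tilde O(d^2)$ by writing their Gram matrices. This is the only loss in our class with a cheap protocol.

**Corollary 6.1** *If $q$ is not a multiple of $y^2$, the conclusion of Theorem 5.5 holds for orthogonal regression, whether or not $q$ is convex.*

*Proof* Non-convexity was used only to ensure that $q$ is not quadratic and to control $\|x\|$. Repeat Steps 2–4 of the proof with $s=C_1\sqrt\Lambda$, $W=0$ and $\rho_*=\rho_2=1$. Every feasible point now has $G(\|x\|)=G_*$. ∎

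### 6.2 Extension II: streams and summaries

**Corollary 6.2**

(a) *Let $q$, $X$, $N$ and $L$ be as in Theorem 5.5. Suppose a randomized algorithm reads the samples one at a time, makes $P$ passes with $M$ bits of memory, and finds an $\varepsilon$-solution with probability at least $2/3$. Then $PM\ge cd^2/(\varepsilon^2\Lambda^{19})$.*

(b) *Let $q$ not be a multiple of $y^2$. Suppose a summary of the rows $a_j$ determines $\sum_jq(a_j^Tx)$ within a factor $1\pm\varepsilon/4$, simultaneously for all unit vectors $x$, with probability at least $2/3$. Then its worst-case size is at least $cd^2/(\varepsilon^2\Lambda^{20})$ bits.*

*Proof* For (a), the $m_0$ agents of Theorem 5.5 run the algorithm in turn and write its memory state. This costs $m_0PM$ bits.

For (b), each agent of Corollary 6.1 writes $O(\log m_0)$ independent summaries. With probability at least $2/3$, the pointwise medians are accurate for all agents and all $x$. Minimizing their sum over a sufficiently fine net gives an $\varepsilon$-solution. ∎

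For $q(y)=|y|^p$, Li, Wang and Woodruff [15] proved a bound of $\tilde\Omega(d/\varepsilon^2)$, which holds even for summaries that answer a single query. Their proof also exploits non-vanishing Fourier coefficients of the loss. For $0<p<2$ and summaries that answer all queries, part (b) gains a factor $d$, up to logarithms.

## 7. Application to distributed regression

We now state what the bounds mean for the three layouts of [17].

Several earlier results are related. For losses that also grow at least like a power, a weighted subset of $\tilde O(d/\varepsilon^2)$ samples approximates the objective [13]. This gives the horizontal upper bound for those losses. Sketches for general functions of a vector are studied in [4,20]. Theorem 5.7 covers bounded and non-smooth losses in all layouts at once.

Communication lower bounds for statistical problems were developed in [3,6,16]. For learning parities with bias $\varepsilon$, Garg, Kothari, Liu and Raz [8] showed that a one-pass learner needs memory of order $d^2/\varepsilon$ or exponentially many samples. The cancellation used in Lemma 5.3 is what gives the second power of $1/\varepsilon$ in our setting.

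### 7.1 Horizontal regression

**Theorem 7.1** *Let Assumptions 3.1 and 3.2 hold, let $X$ be convex, and consider horizontal layouts.*

(a) *If $q$ is convex, load $\tilde O(d^2)$ suffices.*

(b) *If $q$ is not convex, load $\tilde O(d^2/\varepsilon^2)$ suffices. Conversely, suppose that Assumption 3.3 holds, that $X$ contains the ball $\|x\|\le\rho_2$, and that $m\ge C\Lambda^5$, $N\ge C\Lambda^2d/\varepsilon^2$ and $L\ge C\Lambda$, where $\Lambda=\log(d/\varepsilon^2)$. Then some layout requires load at least $cd^2/(\varepsilon^2\Lambda^{19})$.*

*Proof* Part (a) is the centre-of-gravity protocol of [18]. The objective is convex and has Lipschitz constant $2^{O(L)}\mathrm{poly}(N,d)$ on $X$, so $\tilde O(d)$ cuts give additive accuracy $\varepsilon$. For each cut, every agent writes the value and a subgradient of its own sum, rounded to $\tilde O(1)$ bits per number.

The upper bound in (b) is Theorem 5.7. For the lower bound, give the instance of Theorem 5.5 to $m_0$ agents and let all other samples be zero. The messages of the other agents are determined by the board and the random string, so they can be omitted. Dividing the cost by $m_0$ gives the result. ∎

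In [17], each agent holds a single sample. Splitting an agent into several cannot reduce the cost, since the original agent can simulate its parts. The cost bound of Theorem 5.5 therefore holds for that layout as well.

### 7.2 Vertical regression

In a vertical layout, the algorithm processes each column once. Its total cost, and not only its load, is then $\tilde O(d^2/\varepsilon^2)$.

For a non-convex loss, this is optimal up to logarithmic factors when $X$ may include linear equality constraints. Take the instance of Theorem 5.5 and give each of its $m_0$ agents a separate block of $d$ columns. Each sample is placed in its owner's block and is zero elsewhere. Let

$$
X=\{(x,\dots,x):\|x\|\le\rho_2\}.
$$

The responses are fixed in advance, so this is a vertical instance of dimension $m_0d$. It is equivalent to the original instance, and its cost is therefore $\tilde\Omega((m_0d)^2/\varepsilon^2)$.

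### 7.3 Vertical and horizontal regression

Suppose that each agent holds one predictor value of one sample, together with its response. This layout refines the horizontal one. Under the hypotheses of Theorem 5.5, its cost is $\tilde\Omega(d^2/\varepsilon^2)$ on $\tilde O(d/\varepsilon^2)$ samples. Having every agent announce its entry is then optimal up to logarithmic factors.

## 8. Discussion

Within the class of Assumption 3.1 and the stated parameter range, convexity of the loss determines the worst-case communication needed for horizontal regression. A convex loss permits a load that is polylogarithmic in $1/\varepsilon$. Any fixed non-convex loss forces $\tilde\Omega(d^2/\varepsilon^2)$ bits, and interaction then improves on the load of a single round by at most logarithmic factors. No computational assumption is involved.

Several questions remain. The lower bound needs polylogarithmically many agents, because each agent must hold too little data to locate the hidden direction alone. The horizontal problem with two agents is not settled here, nor is the case of constant $\varepsilon$. The logarithmic exponents have not been optimized. Finally, the results concern global minimization in the worst case. They do not rule out cheap computation of stationary points, and it would be useful to identify noise models under which a non-convex loss can be minimized globally at the convex cost.

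## A. Appendix

*Proof of Lemma 4.3* (a) By (3) and (4), $q$ is continuous and has at most quadratic growth, so it is a tempered distribution. If its Fourier transform were supported at the origin, $q$ would be a polynomial. Evenness, the growth bound and $q(0)=0$ would then make it a multiple of $y^2$.

The transform is real and even. There is therefore a real smooth function $\chi$, supported in some interval $[\omega_1,\omega_2]\subset(0,\infty)$, such that

$$
\int q(y)\tilde\chi(y)\,dy\ne0,\qquad\text{where }\tilde\chi(y)=\int\chi(\omega)\cos(\omega y)\,d\omega.
$$

The function $\tilde\chi$ decreases faster than any power. By Fubini's theorem and dominated convergence,

$$
\sqrt{2\pi}\,\sigma\int\chi(\omega)\,\mathsf E[q(\sigma Z)\cos(\omega\sigma Z)]\,d\omega=\int q(y)e^{-y^2/(2\sigma^2)}\tilde\chi(y)\,dy\longrightarrow\int q(y)\tilde\chi(y)\,dy
$$

as $\sigma\to\infty$. For all large $\sigma$, the expectation thus has absolute value at least $c/\sigma$ at some $\omega\in[\omega_1,\omega_2]$.

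(b) Suppose that $\mathsf E\,q(y+\rho Z)\ge q(y)$ for all $y$ and all $\rho>0$. The smooth function $q_\tau(y)=\mathsf E\,q(y+\tau Z)$, for $\tau>0$, inherits this inequality. Subtracting $q_\tau(y)$, dividing by $\rho^2$ and letting $\rho\to0$ gives $q_\tau''\ge0$. Letting $\tau\to0$ shows that $q$ is convex.

For non-convex $q$, there are therefore $y_0$ and $\rho_0>0$ with $\mathsf E\,q(y_0+\rho_0Z)<q(y_0)$. Here $y_0\ne0$, because $q(0)=0$. By evenness and continuity, we may take $y_0$ positive and dyadic. Finally, $\mathsf E\,q(y_0+\rho_0Z)=\mathsf E\,q(\rho_0Z-y_0)$ by symmetry. ∎
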